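\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wrob}{w^{\mathrm{rob}}}
\newcommand{\wsgn}{w^{\mathrm{sgn}}}
\newcommand{\Lsgn}{L^{\mathrm{sgn}}}
\newcommand{\Leuc}{L^{\mathrm{euc}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{More Data Can Help or Hurt in Any Order:\\ The Learning Curves of Adversarially Robust Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

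\begin{document}
\maketitle

\begin{abstract}
The clean test loss of an adversarially trained classifier need not fall as the training set grows. For Gaussian mixtures with a linear loss and an $\ell_\infty$ adversary, Min, Chen and Karbasi described three shapes of the learning curve, on three ranges of the perturbation radius. We determine all patterns of ascents and descents that this model can produce. In dimension $d$, a set of sample sizes can be the set at which the loss changes direction if and only if it has at most $2d-1$ elements. For every mean vector and every radius, we also find the largest number of turning points over all covariances. These results concern the exact minimizer of the adversarial loss. The earlier analysis used a closed form that differs from this minimizer, and for the minimizer the medium regime stated there is monotone. We then prove the three-regime picture, with one sharp threshold in place of two unspecified constants, in two settings. For the earlier closed form, the threshold ratio of radius to signal is an explicit number close to $0.696$. For exact adversarial training in the Euclidean norm, it is $1-(1+o(1))(\log d)/d$.
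\end{abstract}

\section{Introduction}\label{sec:intro}

Adversarial training fits a model to worst-case perturbations of its training points \citep{goodfellow,madry}. The resulting robustness can cost accuracy on clean inputs \citep{tsipras}, and it can require more samples than standard learning does \citep{schmidt}. It is therefore natural to ask how the clean test loss $L_n$ of a robust model depends on the sample size $n$.

\citet{min} studied this question for the mixture $x\mid y\sim\cN(y\mu,\Sigma)$ with diagonal $\Sigma$, a linear loss, box-constrained weights and $\ell_\infty$ perturbations of radius $\eps$. Their main theorem asserts that there are constants $0<\delta_1<\delta_2<1$ with three properties. The loss decreases if $\eps<\delta_1\min_j\mu(j)$. It has a double descent if $\delta_2\max_j\mu(j)<\eps<\min_j\mu(j)$ and all coordinates have the same signal-to-noise ratio. It eventually increases if $\eps\ge\max_j\mu(j)$.

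That statement leaves a gap between $\delta_1$ and $\delta_2$. It also omits every radius that exceeds some of the means and not others, which is the situation in which adversarial training has to select features. Finally, its proof starts from a closed form for the robust classifier that does not solve the training problem, as we explain in Section~\ref{sec:prelim}. We address all three points.

\subsection{Our Contributions}

Call coordinate $j$ \emph{fragile} if $0<\mu(j)<\eps$, and let $k$ be the number of fragile coordinates. Theorem~\ref{thm:regimes} treats the exact minimizer for every radius and every covariance, diagonal or not.

\begin{itemize}
\item The \textbf{weak adversary regime} extends all the way to the smallest positive mean. Throughout this range every additional sample lowers the loss.
\item In the \textbf{mixed regime}, where $\eps$ lies between the smallest positive mean and the largest mean, the curve has at most $2k$ turning points.
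\item In the \textbf{strong adversary regime}, where $\eps$ exceeds every mean, the curve has at most $2k-1$ turning points and increases beyond an explicit sample size.
\end{itemize}
Both counts are attained for every $\mu$ and $\eps$ by a suitable covariance.

Our main result, Theorem~\ref{thm:design}, says that the number of turning points is the only constraint on them. Any set of at most $2d-1$ sample sizes, however closely spaced, is the exact set of turning points of some $d$-dimensional mixture, and no larger set is. Every finite set also occurs with isotropic noise, and there we determine the dimension needed to within one. On any finite range of sample sizes, and for a small enough weight bound, the same patterns occur for hinge and logistic training and for the 0-1 test error (Corollary~\ref{cor:losses}).

Lastly, we close the gap between $\delta_1$ and $\delta_2$. Theorem~\ref{thm:sign} does so for the classifier that was actually analyzed in \citep{min}. Theorem~\ref{thm:euclid} shows that the three regimes of \citep{min} do hold for exact adversarial training in the Euclidean norm when $d\ge2$, again with a single threshold.

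\section{Related Work}

The closest works are \citep{min} and its predecessor \citep{chen20}, which studies the difference between the test losses of robust and standard classifiers in the same model. We take from them the model and the idea of differentiating the loss in a real-valued sample size. That an $\ell_\infty$ adversary subtracts $\eps\|w\|_1$ from the margin of a linear classifier is standard \citep{goodfellow}, and \citet{tsipras} observed that adversarial training discards weakly correlated features. \citet{javanmard} and \citet{taheri} computed the errors of adversarially trained linear classifiers when $n$ and $d$ grow proportionally. Our learning curves are exact at finite $n$ and $d$.

\citet{loog} showed that empirical risk minimization can be non-monotone at any sample size. \citet{chen21} posed the problem of designing a generalization curve. They prescribed the ascents and descents of the risk of overparameterized least squares as a function of the \emph{number of features}, adding one feature per step. Theorem~\ref{thm:design} is a counterpart for the \emph{number of samples}. Here a single distribution must produce the whole curve, and we find the least dimension in which it can. In regression, multiple descent is known to arise from covariances with several scales and from heterogeneous or degenerate designs \citep{nakkiran,bodin,huang,moisescu}. We borrow the idea of separated scales to prove Theorem~\ref{thm:regimes}(d).

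Separated scales produce turning points that are far apart. To place them arbitrarily we prove a quadrature lemma, Lemma~\ref{lem:quad}. Its proof follows the topological approach to Gaussian quadrature for Chebyshev systems \citep{barrow}, in which one doubles the nodes and then moves them until the unwanted coefficients vanish. The functions that we integrate do not in general form a Chebyshev system, so we give a direct argument.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, and let $\Phi$ be the standard normal distribution function. The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\cN(y\mu,\Sigma)$ in $\bR^d$. Here $\mu\ne0$, and $\Sigma$ is any covariance matrix with diagonal entries $\sigma^2(j)>0$. After reflecting coordinates we may assume $\mu(j)\ge0$ for all $j$. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and the largest \emph{positive} entries of $\mu$.

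Fix $\eps,W>0$. Given $n$ independent samples, the robust classifier and its generalization error are defined as in \citep{min}:
\begin{equation}\label{eq:def}
\wrob_n\in\argmin_{\|w\|_\infty\le W}\ \sum_{i=1}^n\ \max_{\|\tilde x_i-x_i\|_\infty\le\eps}\bigl(-y_i\langle w,\tilde x_i\rangle\bigr),
\qquad L_n=\E\bigl[-y\langle\wrob_n,x\rangle\bigr],
\end{equation}
where $(x,y)$ is an independent test point. Put $u=\frac1n\sum_iy_ix_i\sim\cN(\mu,\Sigma/n)$.

\begin{prop}\label{prop:min}
Almost surely the minimizer in \eqref{eq:def} is unique and equals
\begin{equation}\label{eq:wrob}
\wrob_n(j)=W\sign(u(j))\,\ind[\,|u(j)|>\eps\,].
\end{equation}
Consequently $L_n=L(n)$, where for real $n>0$ we set
\begin{equation}\label{eq:L}
L(n)=-W\sum_{j=1}^d\mu(j)\bigl[\Phi(a_j\sqrt n)+\Phi(b_j\sqrt n)-1\bigr],\qquad
a_j=\frac{\mu(j)+\eps}{\sigma(j)},\quad b_j=\frac{\mu(j)-\eps}{\sigma(j)}.
\end{equation}
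\end{prop}

\begin{proof}
The objective equals $n\sum_j\bigl(\eps|w(j)|-u(j)w(j)\bigr)$. If $|u(j)|<\eps$, the $j$th term is positive unless $w(j)=0$. If $|u(j)|>\eps$, its only minimizer is $W\sign(u(j))$. Finally, $L_n=-\langle\E\wrob_n,\mu\rangle$, with $\bP(u(j)>\eps)=\Phi(b_j\sqrt n)$ and $\bP(u(j)<-\eps)=1-\Phi(a_j\sqrt n)$.
\end{proof}

\paragraph{The sign rule.}
Appendix~A of \citep{min}, quoting \citep{chen20}, takes the minimizer to be
\begin{equation}\label{eq:wsgn}
\wsgn_n=W\sign\bigl(u-\eps\sign(u)\bigr).
\end{equation}
This is not a minimizer when $0<|u(j)|<\eps$ for some $j$. Such a coordinate contributes $nW(\eps+|u(j)|)>0$ to the objective, whereas $w(j)=0$ contributes zero. The computations in that appendix therefore describe the estimator \eqref{eq:wsgn}, which we call the \emph{sign rule}. We return to it in Section~\ref{sec:sharp}.

\paragraph{Turning points.}
A \emph{turning point} of $L$ is a point of $(0,\infty)$ where $L'$ changes sign. For integer sample sizes we use the following notion. Let $S$ be a finite set of positive integers. The sequence $(L_n)$ has \emph{turning set} $S$ if, for every integer $n\ge1$,
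\begin{equation}\label{eq:pattern}
L_{n+1}\begin{cases}<L_n&\text{if }|S\cap[n]|\text{ is even},\\ >L_n&\text{if }|S\cap[n]|\text{ is odd}.\end{cases}
\end{equation}
Every eventually constant sequence of strict ascents and descents corresponds to exactly one $S$. It starts with an ascent when $1\in S$.

\section{Theoretical Results}

Section~\ref{sec:regimes} counts the turning points of the robust classifier, and Section~\ref{sec:design} shows that their locations are arbitrary. Section~\ref{sec:sharp} gives the two sharp versions of the three-regime theorem.

\subsection{Gaussian Mixture with an Arbitrary Radius}\label{sec:regimes}

Recall that $k=|\{j:0<\mu(j)<\eps\}|$. Define
\[
\kappa_-=\min\{|b_j|:0<\mu(j)<\eps\},\qquad
\kappa_+=\min\bigl(\{b_j:\mu(j)>\eps\}\cup\{a_j:\mu(j)=\eps\}\bigr),
\]
and, for a fragile coordinate $j$,
\[
n_j=\frac{\sigma^2(j)}{2\eps\mu(j)}\log\frac{\eps+\mu(j)}{\eps-\mu(j)}.
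\]

\begin{theorem}[Proof in Appendix~\ref{app:regimes}]\label{thm:regimes}
For all $\mu$, $\Sigma$ and $\eps$, we have $L'(n)<0$ for all sufficiently small $n>0$. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item If $\eps\le\mu_{\min}$, then $L'(n)<0$ for all $n>0$.
\item If $\mu_{\min}<\eps\le\mu_{\max}$, then $L'$ has at most $2k$ zeros. The loss eventually increases if $\kappa_-<\kappa_+$, and eventually decreases if $\kappa_->\kappa_+$.
\item If $\eps>\mu_{\max}$, then $L'$ has at most $2k-1$ zeros. It is negative for $n<\min_jn_j$ and positive for $n>\max_jn_j$, where $j$ ranges over the fragile coordinates.
\item For every $\mu$ and $\eps$ as in (b), there is a diagonal $\Sigma$ for which the sequence $(L_{n+1}-L_n)_{n\ge1}$ changes sign exactly $2k$ times. The same holds in (c) with $2k-1$.
\end{enumerate}
\end{theorem}

By (a) and (d), more data helps for every covariance if and only if $\eps\le\mu_{\min}$. Thus the best constant $\delta_1$ for the classifier \eqref{eq:def} is $1$. In particular, the increasing stage in Theorem~1(b) of \citep{min} does not occur for this classifier, and their part (c) fails for it at the endpoint $\eps=\mu_{\min}=\mu_{\max}$. An ascent requires a fragile coordinate. Noise can push the empirical mean of such a coordinate above $\eps$, so that the classifier profits from it, and a larger sample removes that profit.

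Equal variances reduce the number of turning points.

\begin{cor}[Proof in Appendix~\ref{app:regimes}]\label{cor:iso}
If $\sigma(1)=\dots=\sigma(d)$, then $L'$ has at most $d$ zeros. If in addition $\eps>\mu_{\max}$, then $L$ has exactly one turning point.
\end{cor}

With equal variances, Theorem~\ref{thm:regimes} also has a simple reading for generic $\eps$. More data eventually hurts if the positive mean nearest to $\eps$ lies below $\eps$, and eventually helps if it lies above. The final direction of the curve can therefore alternate many times as the adversary gets stronger.

\subsection{Prescribing the Learning Curve}\label{sec:design}

We now state our main result. It controls every step $n\to n+1$ of the infinite sequence.

\begin{theorem}[Proof in Appendix~\ref{app:design}]\label{thm:design}
Fix $\eps,W>0$, a dimension $d\ge1$ and a finite set $S$ of positive integers.
\begin{enumerate}[label=(\alph*),nosep]
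\item There are $\mu\in\bR^d$ and $\Sigma$ for which $(L_n)$ has turning set $S$ if and only if $|S|\le2d-1$. In that case $\Sigma$ can be taken diagonal.
\item If $\Sigma$ must be a multiple of the identity, such a mixture exists when $|S|\le d-1$ and does not exist when $|S|\ge d+1$.
\end{enumerate}
\end{theorem}

For example, double descent is impossible in one dimension. In two dimensions it can have its valley and its peak at any two sample sizes. Taking $S=[2d-1]$ gives a $d$-dimensional mixture whose loss rises and falls alternately for $2d-1$ steps and then rises forever.

These patterns are not peculiar to the linear loss. Let $\ell:\bR\to\bR$ be convex, nonincreasing, Lipschitz, and differentiable at $0$ with $\ell'(0)<0$. The hinge and logistic losses qualify. Let $w_n^\ell$ be any measurable choice of a minimizer in \eqref{eq:def} with $\ell(y_i\langle w,\tilde x_i\rangle)$ in place of $-y_i\langle w,\tilde x_i\rangle$. The zero classifier predicts a uniformly random label.

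\begin{cor}[Proof in Appendix~\ref{app:design}]\label{cor:losses}
Fix $\ell$, $\eps>0$, a finite set $S$ of positive integers and an integer $T\ge1$. There are a Gaussian mixture in dimension $\lfloor|S|/2\rfloor+3$ and a number $W_0>0$ such that, for all $0<W<W_0$, both the test loss $\E\,\ell(y\langle w_n^\ell,x\rangle)$ and the expected 0-1 test error of $w_n^\ell$ follow the pattern \eqref{eq:pattern} for all $n\le T$.
\end{cor}

\subsection{Three Regimes with a Sharp Threshold}\label{sec:sharp}

We first consider the sign rule. Let $\Lsgn(n)=-\E\langle\wsgn_n,\mu\rangle$, which is defined for real $n>0$ through $u\sim\cN(\mu,\Sigma/n)$.

\begin{theorem}[Proof in Appendix~\ref{app:sign}]\label{thm:sign}
The equation
\[
4\Bigl(\frac{1+\delta}{2-\delta}\Bigr)^{(2-\delta)/4}\Bigl(\frac{1-\delta}{2+\delta}\Bigr)^{(2+\delta)/4}=1
\]
has a unique root $\delta_*$ in $(0,1)$, and $0.69<\delta_*<0.70$. Suppose that all $\mu(j)$ are positive.
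\begin{enumerate}[label=(\alph*),nosep]
\item If $\eps\le\delta_*\mu_{\min}$, then $\Lsgn$ is strictly decreasing.
\item If $\delta_*\mu_{\max}<\eps<\mu_{\min}$ and $\mu(j)/\sigma(j)$ does not depend on $j$, then $\Lsgn$ strictly decreases for small $n$, strictly increases on some interval, and strictly decreases for large $n$. If also all $\mu(j)$ are equal, it has exactly two turning points.
\end{enumerate}
\end{theorem}

So for the estimator analyzed in \citep{min} one can take $\delta_1=\delta_2=\delta_*$. The case of equal means shows that neither constant can be improved.

The three regimes also occur for an exact minimizer once the geometry is changed. Replace both $\ell_\infty$ norms in \eqref{eq:def} by Euclidean norms. The objective becomes $n(\eps\|w\|_2-\langle u,w\rangle)$, whose minimizer is almost surely $W\ind[\|u\|_2>\eps]\,u/\|u\|_2$. Let $\Leuc(n)$ be its generalization error, again for real $n>0$.

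\begin{theorem}[Proof in Appendix~\ref{app:euclid}]\label{thm:euclid}
Let $d\ge2$ and $\Sigma=\sigma^2I$. For every $\eps$, the loss $\Leuc$ strictly decreases for $n\le\sigma^2/\eps^2$. There is a number $\delta(d)\in(0,1)$, depending only on $d$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item If $\eps\le\delta(d)\|\mu\|_2$, then $\Leuc$ is strictly decreasing.
\item If $\delta(d)\|\mu\|_2<\eps<\|\mu\|_2$, then $\Leuc$ strictly increases on some interval, and strictly decreases for $n\ge(d-1)\sigma^2/\bigl(2\eps(\|\mu\|_2-\eps)\bigr)$.
\item If $\eps\ge\|\mu\|_2$, then $\Leuc$ strictly increases for all sufficiently large $n$.
\end{enumerate}
As $d\to\infty$,
\[
\delta(d)=1-(1+o(1))\frac{\log d}{d}.
\]
\end{theorem}

In both theorems the curve depends on $n$ and $\Sigma$ only through $\Sigma/n$. Each stage therefore contains as many integer sample sizes as desired once the noise is scaled up.

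\section{Conclusion}

For the Gaussian mixture with a linear loss and an $\ell_\infty$ adversary, the possible patterns of ascents and descents in dimension $d$ are exactly those with at most $2d-1$ turning points. Without a bound on the dimension, the directions of the first $T$ steps of a learning curve place no restriction on the direction of the next one. Some questions remain open. Theorem~\ref{thm:design}(b) does not decide the case $|S|=d$. We have not shown that the increasing stage in Theorem~\ref{thm:euclid}(b) is a single interval. Corollary~\ref{cor:losses} needs a small weight bound, and it does not limit the number of turning points for nonlinear losses.

\begin{thebibliography}{99}
\small
\bibitem[Amos(1974)]{amos} D.~E. Amos. Computation of modified Bessel functions and their ratios. \emph{Math. Comp.}, 28:239--251, 1974.
\bibitem[Barrow(1978)]{barrow} D.~L. Barrow. On multiple node Gaussian quadrature formulae. \emph{Math. Comp.}, 32:431--439, 1978.
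\bibitem[Bodin and Macris(2022)]{bodin} A.~Bodin and N.~Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.
\bibitem[Chen et~al.(2020)]{chen20} L.~Chen, Y.~Min, M.~Zhang, and A.~Karbasi. More data can expand the generalization gap between adversarially robust and standard models. In \emph{ICML}, 2020. arXiv:2002.04725.
\bibitem[Chen et~al.(2021)]{chen21} L.~Chen, Y.~Min, M.~Belkin, and A.~Karbasi. Multiple descent: Design your own generalization curve. In \emph{NeurIPS}, 2021. arXiv:2008.01036.
\bibitem[Goodfellow et~al.(2015)]{goodfellow} I.~Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.
\bibitem[Huang et~al.(2026)]{huang} K.~H. Huang, H.~Ye, S.~Laha, and M.~Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.
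\bibitem[Javanmard and Soltanolkotabi(2022)]{javanmard} A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. \emph{Ann. Statist.}, 2022. arXiv:2010.11213.
\bibitem[Loog et~al.(2019)]{loog} M.~Loog, T.~Viering, and A.~Mey. Minimizers of the empirical risk and risk monotonicity. In \emph{NeurIPS}, 2019.
\bibitem[Madry et~al.(2018)]{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem[Min et~al.(2021)]{min} Y.~Min, L.~Chen, and A.~Karbasi. The curious case of adversarially robust models: More data can help, double descend, or hurt generalization. In \emph{UAI}, 2021. We refer to the version arXiv:2002.11080.
\bibitem[Moisescu-Pareja and Dohmatob(2026)]{moisescu} M.-A. Moisescu-Pareja and E.~Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.
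\bibitem[Nakkiran et~al.(2021)]{nakkiran} P.~Nakkiran, P.~Venkat, S.~Kakade, and T.~Ma. Optimal regularization can mitigate double descent. In \emph{ICLR}, 2021.
\bibitem[P\'olya and Szeg\H{o}(1976)]{polya} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem[Schmidt et~al.(2018)]{schmidt} L.~Schmidt, S.~Santurkar, D.~Tsipras, K.~Talwar, and A.~Madry. Adversarially robust generalization requires more data. In \emph{NeurIPS}, 2018.
\bibitem[Taheri et~al.(2020)]{taheri} H.~Taheri, R.~Pedarsani, and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
\bibitem[Tsipras et~al.(2019)]{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry. Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:regimes} and Corollary~\ref{cor:iso}}\label{app:regimes}

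We use two classical consequences of Rolle's theorem. Zeros are counted with multiplicity.

\begin{lemma}[{\citep[Part V, Problems 75 and 77]{polya}}]\label{lem:zeros}
Let $\lambda_1<\dots<\lambda_p$ be real numbers.
\begin{enumerate}[label=(\alph*),nosep]
\item If the reals $c_i$ are not all zero, the number of real zeros of $t\mapsto\sum_ic_ie^{-\lambda_it}$ is at most the number of sign changes in $(c_1,\dots,c_p)$.
\item If the $P_i$ are nonzero real polynomials, $t\mapsto\sum_iP_i(t)e^{-\lambda_it}$ has at most $\sum_i(1+\deg P_i)-1$ real zeros.
\end{enumerate}
\end{lemma}

Let $\psi_n(r)=re^{-nr^2/2}$, which is odd in $r$. We call $|r|$ the \emph{rate} of the exponential $n\mapsto e^{-nr^2/2}$. Differentiating \eqref{eq:L} gives
\begin{equation}\label{eq:G}
L'(n)=-\frac{W}{2\sqrt{2\pi n}}\,G(n),\qquad G(n)=\sum_{j:\mu(j)>0}\mu(j)\bigl[\psi_n(a_j)+\psi_n(b_j)\bigr].
\end{equation}

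\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
We have $G(0)=2\sum_j\mu^2(j)/\sigma(j)>0$, which gives the first claim. The only negative terms of $G$ are the $k$ terms $\mu(j)\psi_n(b_j)$ with $j$ fragile. In case (a) there are none, so $G>0$.

In general, merge the terms of equal rate and sort them by rate. At most $k$ coefficients are negative, so there are at most $2k$ sign changes. In case (c) there are at most $2k$ terms in all, and hence at most $2k-1$ sign changes. Lemma~\ref{lem:zeros}(a) gives both bounds on the number of zeros.

Since $a_j>|b_j|$ whenever $\mu(j)>0$, the smallest rate of a nonzero term in case (b) is $\min(\kappa_-,\kappa_+)$. All terms of that rate are negative if $\kappa_-<\kappa_+$, and positive if $\kappa_->\kappa_+$. They determine the sign of $G$ for large $n$, which completes (b). For fragile $j$, the sum $\psi_n(a_j)+\psi_n(b_j)$ has the sign of
\[
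\log\frac{a_j}{|b_j|}-\frac n2(a_j^2-b_j^2)=\frac{2\eps\mu(j)}{\sigma^2(j)}\,(n_j-n).
\]
This completes (c).

For (d), number the fragile coordinates $1,\dots,k$. For an integer $M\ge2$, set $\sigma(j)=M^j$ for $j\le k$ and $\sigma(j)=M^{k+1}$ for $j>k$. Then $L_n=-W\sum_jR_j(\sqrt n/\sigma(j))$, where
\[
R_j(s)=\mu(j)\bigl[\Phi(s(\eps+\mu(j)))-\Phi(s(\eps-\mu(j)))\bigr].
\]
We have $R_j(0)=0$, and $R_j(1)>0$ if $\mu(j)>0$. For $j\le k$ we also have $R_j(s)\to0$ as $s\to\infty$. Hence
\[
\lim_{M\to\infty}L_{M^i}=\begin{cases}
0&\text{for }i=1,3,\dots,2k+1,\\
-WR_{i/2}(1)&\text{for }i=2,4,\dots,2k,\\
-W\sum_{j>k}R_j(1)&\text{for }i=2k+2.
\end{cases}
\]
For large $M$ this gives $L_M>L_{M^2}<L_{M^3}>\dots<L_{M^{2k+1}}$, so the increments change sign at least $2k-1$ times. In case (b) the last limit is negative, which adds one more change. Each increment is a value of $L'$ by the mean value theorem, so the bounds on the zeros exclude further changes.
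\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Let $\sigma$ be the common value of the $\sigma(j)$. Every term of $G$ with rate at least $\eps/\sigma$ is positive. Every term with a smaller rate comes from some $b_j$, so there are at most $d$ of them. The coefficients thus change sign at most $d$ times. If $\eps>\mu_{\max}$, all terms with rate below $\eps/\sigma$ are negative, so $G$ has at most one zero. By Theorem~\ref{thm:regimes}(c), $G$ does change sign on $(0,\infty)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:design} and Corollary~\ref{cor:losses}}\label{app:design}

A fragile coordinate with a very small mean contributes to $G$, to leading order, a positive multiple of
\[
\chi_n(r)=\frac{\partial}{\partial r}\psi_n(r)=(1-nr^2)e^{-nr^2/2},\qquad r=\eps/\sigma(j).
\]
Note that $\int_0^\infty\chi_n(r)\,dr=0$ for every $n>0$. The next lemma reproduces this identity at $m$ given values of $n$, with positive weights and only about $m/2$ nodes.

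\begin{lemma}\label{lem:quad}
Let $m\ge1$, $0<N_1<\dots<N_m$ and $q=\lceil m/2\rceil$. There are nodes $0<r_1<\dots<r_q$, weights $c_1,\dots,c_q>0$, and a constant $c_0$ that is zero for odd $m$ and positive for even $m$, such that the real zeros of
\[
g(n)=c_0+\sum_{j=1}^qc_j\chi_n(r_j)
\]
are exactly $N_1,\dots,N_m$, and all of them are simple.
\end{lemma}

\begin{proof}
\emph{Step 1: arbitrary nodes, with extra terms.}
Fix $r=(r_1,\dots,r_q)$ with $0<r_1<\dots<r_q$. Consider the functions
\begin{equation}\label{eq:gr}
g_r(n)=c_0+\sum_{j=1}^q\bigl[c_j\chi_n(r_j)+e_j\psi_n(r_j)\bigr]
\end{equation}
with real coefficients, where $c_0$ is omitted for odd $m$. They form a space of dimension $m+1$. By Lemma~\ref{lem:zeros}(b), a nonzero member has at most $m$ real zeros. Hence, up to scaling, exactly one nonzero member vanishes at $N_1,\dots,N_m$. These are its only zeros, and they are simple.

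We claim that its coefficients $c_j$, including $c_0$ for even $m$, are nonzero and have a common sign. Replace each $\chi_n(r_j)$ in \eqref{eq:gr} by $(\psi_n(r_j+h)-\psi_n(r_j))/h$. For small $h>0$ the new function still has at least $m$ zeros, because $g_r$ changes sign $m$ times. It is a combination of $m+1$ exponentials, with rates
\[
r_1<r_1+h<r_2<\dots<r_q<r_q+h,
\]
preceded by the rate $0$ for even $m$. By Lemma~\ref{lem:zeros}(a), its coefficients alternate strictly in sign. The coefficient at rate $r_j+h$ is $c_j(r_j+h)/h$, and the one at rate $0$ is $c_0$. These occupy every second position, which proves the claim.

Normalize by $c_1+\dots+c_q=1$, so that all the $c_j$ are positive. The coefficients now solve a nonsingular square linear system, so they are continuous in $r$. It remains to find $r$ at which $e(r)=(e_1,\dots,e_q)$ vanishes.

\emph{Step 2: a fixed point.}
For small $\eta>0$, let $K_\eta\subset\bR^q$ be the nonempty compact polytope given by the constraints
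\[
r_1\ge\eta,\qquad r_{j+1}-r_j\ge\eta\quad(1\le j<q),\qquad r_q\le1/\eta,
\]
which we number $0,\dots,q$. Let $\Pi$ be the Euclidean projection onto $K_\eta$. By Brouwer's theorem, the map $r\mapsto\Pi(r-e(r))$ has a fixed point $r\in K_\eta$. It satisfies $\langle e(r),r'-r\rangle\ge0$ for all $r'\in K_\eta$. By linear programming duality there are multipliers $\lambda_0,\dots,\lambda_q\ge0$ with
\[
e_j=\lambda_{j-1}-\lambda_j\qquad(1\le j\le q),
\]
and $\lambda_j=0$ unless constraint $j$ is active at $r$. If for some $\eta$ no constraint is active, then $e(r)=0$ and the lemma follows. Suppose, for a contradiction, that some constraint is active for every small $\eta$.

Put $r_0=0$ and $r_{q+1}=\infty$. For $n>0$ we have $\psi_n(0)=\psi_n(\infty)=0$, so summation by parts gives
\[
\sum_{j=1}^qe_j\psi_n(r_j)=\sum_{j=0}^q\lambda_j\int_{r_j}^{r_{j+1}}\chi_n(s)\,ds.
\]
Let $\nu_\eta$ be the measure on $[0,\infty)$ that has mass $c_j$ at $r_j$ and density $\lambda_j$ on $(r_j,r_{j+1})$, for $0\le j\le q$. It is nonnegative and nonzero, and
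\begin{equation}\label{eq:annihilate}
\int\chi_{N_i}\,d\nu_\eta=g_r(N_i)=0\qquad(1\le i\le m).
\end{equation}

\emph{Step 3: the nodes cannot degenerate.}
Let $\omega(s)=(1+s^2)e^{-N_1s^2/2}$. Each function $\chi_{N_i}/\omega$ extends continuously to the compact interval $[0,\infty]$. Its value at $\infty$ is $-N_1$ for $i=1$ and $0$ for $i\ge2$. Let $\pi_\eta$ be the probability measure proportional to the finite measure $\omega\,d\nu_\eta$. Choose a sequence $\eta\to0$ along which the set of active constraints is constant, each $r_j$ tends to some $\xi_j\in[0,\infty]$, and $\pi_\eta$ converges weakly to a probability measure $\pi_0$ on $[0,\infty]$.

An interval $(r_j,r_{j+1})$ carries mass only if constraint $j$ is active, and then it shrinks in $[0,\infty]$ to one of the points $\xi_1,\dots,\xi_q$. So $\pi_0$ is supported on these points, together with $0$ if $m$ is even. For either parity it has at most $m+1-q$ atoms. Let $p$ be the number of its atoms in $(0,\infty)$, and let $\alpha,\beta\in\{0,1\}$ indicate whether it has an atom at $0$ and at $\infty$, respectively. An active constraint forces $\xi_1=0$, or $\xi_j=\xi_{j+1}$ for some $j$, or $\xi_q=\infty$. Therefore
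\begin{equation}\label{eq:count}
p\le q-1,\qquad p+\alpha+\beta\le m+1-q.
\end{equation}

Define $\bar g(n)=\int_{[0,\infty)}(\chi_n/\omega)\,d\pi_0$. Passing to the limit in \eqref{eq:annihilate} gives
\[
\bar g(N_1)=N_1\pi_0(\{\infty\}),\qquad\bar g(N_i)=0\quad(2\le i\le m).
\]
The first identity rules out $\pi_0(\{\infty\})=1$, so $\bar g(0)>0$. Thus $\bar g$ is not identically zero, and it has at least $m-\beta$ zeros. By Lemma~\ref{lem:zeros}(b), it has at most $2p+\alpha-1$. Together with \eqref{eq:count}, this yields
\[
m\le(p-1)+(p+\alpha+\beta)\le(q-2)+(m+1-q)=m-1,
\]
which is the desired contradiction.
\end{proof}

The next lemma passes from $g$ to an actual learning curve.

\begin{lemma}\label{lem:transfer}
Let $S=\{N_1<\dots<N_m\}$ be a nonempty set of positive integers, and let $g$ be as in Lemma~\ref{lem:quad}. Consider mixtures indexed by small $\theta>0$, with corresponding functions $G_\theta$ in \eqref{eq:G}. Suppose that each $G_\theta$ has at most $m$ positive zeros, and that positive multiples of $G_\theta$ converge to $g$ uniformly on $[\frac12,N_m+1]$ as $\theta\to0$. Then $(L_n)$ has turning set $S$ for all small $\theta$.
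\end{lemma}

\begin{proof}
Since $g(0)>0$ and the zeros of $g$ are simple, $g$ has the sign $(-1)^{|S\cap[n]|}$ on $(n,n+1)$. By \eqref{eq:G}, the increment $L_{n+1}-L_n$ is a negative multiple of $\int_n^{n+1}G_\theta(t)t^{-1/2}\,dt$. Uniform convergence therefore gives \eqref{eq:pattern} for all $n\le N_m$ when $\theta$ is small. It also shows that $G_\theta$ has alternating signs at $\frac12,N_1+\frac12,\dots,N_m+\frac12$. This accounts for all of its positive zeros. Hence $G_\theta$ keeps the sign $(-1)^m$ beyond $N_m+\frac12$, which gives \eqref{eq:pattern} for $n>N_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $S=\{N_1<\dots<N_m\}$.

\emph{Necessity.} Suppose that $(L_n)$ has turning set $S$. Then $L'$ is negative near $0$, and it takes the sign $(-1)^{i+1}$ somewhere in $(N_i,N_i+1)$ for each $i$. So $L'$ has at least $m$ zeros. Theorem~\ref{thm:regimes} gives $m\le2d-1$, because $k\le d-1$ in its case (b). For isotropic $\Sigma$, Corollary~\ref{cor:iso} gives $m\le d$.

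\emph{Sufficiency in (a).} Coordinates with mean zero do not affect $L$. Since $m\le2d-1$ is equivalent to $\lfloor m/2\rfloor+1\le d$, it suffices to use $\lfloor m/2\rfloor+1$ coordinates. For $m=0$, one coordinate with mean $2\eps$ serves for both (a) and (b). For $m\ge1$, take $q$, $r_j$, $c_j$ and $g$ from Lemma~\ref{lem:quad}, and set
\[
\mu(j)=\eps\theta\sqrt{c_j/r_j},\qquad\sigma(j)=\eps/r_j\qquad(1\le j\le q).
\]
For small $\theta$ these coordinates are fragile, and the $j$th contributes
\[
\mu(j)\Bigl[\psi_n\bigl(r_j+\theta\sqrt{c_jr_j}\bigr)-\psi_n\bigl(r_j-\theta\sqrt{c_jr_j}\bigr)\Bigr]=2\eps\theta^2c_j\chi_n(r_j)+O(\theta^4)
\]
to $G_\theta$. Here and below the errors are uniform on $[\frac12,N_m+1]$. If $m$ is even, add a coordinate with mean $2\eps$ and standard deviation $4\eps/(\theta^2c_0)$. It contributes
\[
2\eps\bigl[\psi_n(3\theta^2c_0/4)+\psi_n(\theta^2c_0/4)\bigr]=2\eps\theta^2c_0+O(\theta^6).
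\]
We have used $\lfloor m/2\rfloor+1$ coordinates, and $G_\theta/(2\eps\theta^2)\to g$. Exactly $q$ coordinates are fragile. By Theorem~\ref{thm:regimes}, $G_\theta$ has at most $2q-1=m$ positive zeros for odd $m$, and at most $2q=m$ for even $m$. Lemma~\ref{lem:transfer} applies.

\emph{Sufficiency in (b).} Let $\Sigma=\sigma^2I$ with $\sigma=\eps\theta^2$. For each $j\in[q]$ use two coordinates, with means $\eps+\sigma(r_j+\theta c_j)$ and $\eps-\sigma r_j$. If $m$ is even, add one with mean $\eps+\sigma\theta c_0$. This makes $m+1$ coordinates, each with mean $\eps+O(\theta^2)$. Their values of $b$ in \eqref{eq:L} are $r_j+\theta c_j$, $-r_j$ and $\theta c_0$. Their values of $a$ are at least $\theta^{-2}$, so the terms $\psi_n(a)$ are $O(\theta^2)$. Hence
\[
G_\theta(n)=\eps\Bigl(\psi_n(\theta c_0)+\sum_{j=1}^q\bigl[\psi_n(r_j+\theta c_j)-\psi_n(r_j)\bigr]\Bigr)+O(\theta^2)=\eps\theta g(n)+O(\theta^2).
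\]
The sum $G_\theta$ has $q$ negative coefficients, so its coefficients change sign at most $2q$ times. For odd $m$, the smallest rate is $r_1$ and its coefficient is negative, so they change sign at most $2q-1$ times. In both cases $G_\theta$ has at most $m$ zeros, and Lemma~\ref{lem:transfer} applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
Take the diagonal mixture $(\mu,\Sigma)$ in dimension $\lfloor|S|/2\rfloor+1$ given by Theorem~\ref{thm:design}(a), and let $L_n$ be its linear test loss for $W=1$. Append two independent coordinates with mean $0$ and standard deviation $M$. Let $v^*$ be the classifier \eqref{eq:wrob} with $W=1$ in the enlarged model. Its linear test loss is still $L_n$.

Let $v$ be the restriction of $v^*$ to the original coordinates. Let $K$ be the number of appended coordinates on which $v^*$ is nonzero, which is independent of $v$. The expected 0-1 error of $v^*$ is
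\[
E_n=\E\,\Phi\Bigl(-\frac{\langle v,\mu\rangle}{\sqrt{v^\top\Sigma v+KM^2}}\Bigr),
\]
with $0/0$ read as $0$. For fixed $n$ we have $\bP(K=0)=O(M^{-2})$ and $\bP(K=1)=O(M^{-1})$. On $\{K\ge1\}$ the integrand is within $\|\mu\|_1/M$ of $\frac12$. Expanding $\Phi$ at $0$ on the event $\{K=2\}$ gives
\[
\lim_{M\to\infty}M\bigl(E_n-\tfrac12\bigr)=\frac{L_n}{2\sqrt\pi}.
\]
Fix $M$ so large that $(E_n)$ follows \eqref{eq:pattern} for $n\le T$. From now on we work in the enlarged model.

Let $c=-\ell'(0)>0$. As $\ell$ is nonincreasing, the vector $v_W=w_n^\ell/W$ minimizes
\[
F_W(z)=\frac1{cW}\Bigl(\frac1n\sum_{i=1}^n\ell\bigl(W(y_i\langle z,x_i\rangle-\eps\|z\|_1)\bigr)-\ell(0)\Bigr)
\]
over $\|z\|_\infty\le1$. For a fixed sample, $F_W(z)\to F_0(z)=\eps\|z\|_1-\langle u,z\rangle$ uniformly as $W\to0$. Almost surely $v^*$ is the unique minimizer of $F_0$, so $v_W\to v^*$ for any choice of minimizers. Since $\ell$ is Lipschitz, dominated convergence gives
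\[
\frac{\E\,\ell(y\langle w_n^\ell,x\rangle)-\ell(0)}{cW}\longrightarrow L_n.
\]
The 0-1 error is invariant under positive scaling and continuous at every nonzero classifier. If $v^*=0$, convexity of $\ell$ gives $F_W(z)\ge F_0(z)>0=F_W(0)$ for all $z\ne0$, so $v_W=0$ as well. Hence the expected 0-1 error of $w_n^\ell$ tends to $E_n$. Only finitely many strict inequalities are required, and so all of them hold for small $W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

Almost surely $\wsgn_n=2\wrob_n-W\sign(u)$, and $W\sign(u)$ is the classifier \eqref{eq:wrob} for $\eps=0$. Put $\rho_j=\eps/\mu(j)$ and $t_j=n\mu^2(j)/(2\sigma^2(j))$. Then \eqref{eq:G} recovers the derivative computed in \citep{min}:
\[
\frac{d\Lsgn}{dn}=\frac{W}{\sqrt{2\pi n}}\sum_j\frac{\mu^2(j)}{\sigma(j)}f(t_j,\rho_j),\qquad
f(t,\rho)=e^{-t}-(1+\rho)e^{-t(1+\rho)^2}-(1-\rho)e^{-t(1-\rho)^2}.
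\]
The variable $s=\rho t$ makes the dependence on $\rho$ monotone. We have $e^tf(t,\rho)=1-F(\rho t,\rho)$, where
\[
F(s,\rho)=(1+\rho)e^{-(2+\rho)s}+(1-\rho)e^{(2-\rho)s}=2e^{-\rho s}(\cosh2s-\rho\sinh2s).
\]
Let $0<\rho<1$. The first expression shows that $F$ is strictly convex in $s$, equals $2$ at $s=0$, and tends to infinity as $s\to\infty$. Its minimizer and its minimum are
\[
s_\rho=\frac14\log\frac{(1+\rho)(2+\rho)}{(1-\rho)(2-\rho)}>0,\qquad
Q(\rho)=4\Bigl(\frac{1+\rho}{2-\rho}\Bigr)^{(2-\rho)/4}\Bigl(\frac{1-\rho}{2+\rho}\Bigr)^{(2+\rho)/4}.
\]
The second expression shows that $F(s,\rho)$ strictly decreases in $\rho$ for each $s>0$. Hence $Q$ is strictly decreasing. Direct evaluation gives $\log Q(0.69)>0.016$ and $\log Q(0.70)<-0.009$, which proves the claims about $\delta_*$.

If $\rho\le\delta_*$, then $f(t,\rho)<0$ for all but at most one $t$. This proves (a). If $\delta_*<\rho<1$, strict convexity shows that $f(\cdot,\rho)$ has exactly two zeros, with signs $-,+,-$. This gives the two decreasing stages in (b), and also the statement about equal means.

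In (b) all the $t_j$ coincide. For the increasing stage it therefore suffices to find one $t_*$ with $f(t_*,\rho)>0$ for all $\rho\in(\delta_*,1)$. Take $t_*=s_{\delta_*}/\delta_*$, so that $f(t_*,\delta_*)=0$. From $0.69<\delta_*<0.70$ we get $0.60<s_{\delta_*}<0.62$, and hence $\frac12<t_*<1$. For $\rho\in[\delta_*,1)$ this gives $2t_*(1-\rho)^2<1<2t_*(1+\rho)^2$. Consequently
\[
\frac{\partial f}{\partial\rho}(t_*,\rho)=\bigl(1-2t_*(1-\rho)^2\bigr)e^{-t_*(1-\rho)^2}-\bigl(1-2t_*(1+\rho)^2\bigr)e^{-t_*(1+\rho)^2}>0,
\]
and the proof is complete.\qed

\section{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

Put $\rho=\eps/\|\mu\|_2$, $z=n\eps\|\mu\|_2/\sigma^2$ and $a=(d+1)/2$. With $I_\nu$ the modified Bessel function of the first kind, let
\[
Y(z)=\sqrt z\,I_{d/2}(z),\qquad
B(z)=\int_{S^{d-1}}\omega_1e^{z\omega_1}\,d\omega=(2\pi)^{d/2}z^{-(d-1)/2}Y(z).
\]
The last equality is the derivative of the standard formula $\int_{S^{d-1}}e^{z\omega_1}d\omega=(2\pi)^{d/2}z^{1-d/2}I_{d/2-1}(z)$. We first express the sign of the derivative of the loss in the variables $(z,\rho)$.

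\begin{lemma}\label{lem:H}
The derivative $d\Leuc/dn$ has the sign of $-H(z,\rho)$, where
\begin{align}
H(z,\rho)&=\frac{B'(z)}{B(z)}-\rho+\frac{d-1}{z}J
=\frac{Y'(z)}{Y(z)}-\rho+\frac{d-1}{z}\Bigl(J-\frac12\Bigr),\label{eq:H}\\
J&=J(z,\rho)=\int_1^\infty v^{(d-5)/2}\,\frac{Y(zv)}{Y(z)}\,e^{-\rho z(v^2-1)/2}\,dv.\notag
\end{align}
For fixed $z>0$, the function $H(z,\cdot)$ is continuous and strictly decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $s=\sqrt n\|\mu\|_2/\sigma$, so that $z=\rho s^2$. Let $\varphi$ be the standard Gaussian density on $\bR^d$, let $\mathbf e_1$ be the first basis vector, and write $\omega=x/\|x\|_2$. By rotation invariance, $\Leuc=-W\|\mu\|_2R(s)$ with
\[
R(s)=\int_{\|x\|_2>\rho s}\omega_1\,\varphi(x-s\mathbf e_1)\,dx.
\]
Differentiate in $s$, use $\partial_s\varphi(x-s\mathbf e_1)=-\partial_{x_1}\varphi(x-s\mathbf e_1)$, and integrate by parts. This gives
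\[
R'(s)=\int_{\|x\|_2=\rho s}(\omega_1^2-\rho\omega_1)\,\varphi(x-s\mathbf e_1)\,dS+\int_{\|x\|_2>\rho s}\frac{1-\omega_1^2}{\|x\|_2}\,\varphi(x-s\mathbf e_1)\,dx,
\]
where the term $-\rho\omega_1$ comes from the moving boundary. Integration by parts on the sphere gives $\int_{S^{d-1}}(1-\omega_1^2)e^{z\omega_1}d\omega=(d-1)B(z)/z$. Substituting $x=\rho sv\omega$, we obtain
\[
R'(s)=\frac{(\rho s)^{d-1}e^{-(1+\rho^2)s^2/2}}{(2\pi)^{d/2}}\Bigl[B'(z)-\rho B(z)+\frac{d-1}z\int_1^\infty v^{d-3}B(zv)e^{-\rho z(v^2-1)/2}\,dv\Bigr].
\]
The bracket equals $B(z)H(z,\rho)$, and $B(z)>0$. Continuity and monotonicity in $\rho$ are clear from \eqref{eq:H}.
\end{proof}

We need estimates of $Y'/Y$ that are uniform in $d$. Bounds of the following type are due to \citet{amos}; we include the short proof.

\begin{lemma}\label{lem:bessel}
For $d\ge2$ and $z>0$, we have $1<Y'(z)/Y(z)<\sqrt{1+a^2/z^2}\le1+a^2/(2z^2)$.
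\end{lemma}

\begin{proof}
Let $h=Y'/Y$ and $\bar h=\sqrt{1+a^2/z^2}$. Bessel's equation gives $h'=1+a(a-1)/z^2-h^2$. Near $0$ we have $h=a/z+z/(2a+1)+O(z^3)$ and $\bar h=a/z+z/(2a)+O(z^3)$, so $1<h<\bar h$ there. At a first point with $h=1$ we would have $h'=a(a-1)/z^2>0$, which is impossible. At a first point with $h=\bar h$ we would have $h'=-a/z^2<-a^2/(z^3\bar h)=\bar h'$, which is also impossible.
\end{proof}

Substitute $v=1+t$ in $J$. Lemma~\ref{lem:bessel} gives
\begin{equation}\label{eq:ratio}
e^{zt}\le Y(zv)/Y(z)\le e^{zt+a^2t/(2z)}.
\end{equation}
Since $v^{(d-5)/2}\le e^{dt/2}$, it follows that
\begin{equation}\label{eq:Jup}
J\le\int_0^\infty e^{\beta t-\rho zt^2/2}\,dt\le\sqrt{\frac{2\pi}{\rho z}}\exp\Bigl(\frac{\beta^2}{2\rho z}\Bigr),\qquad
\beta=\frac d2+\max(1-\rho,0)\,z+\frac{a^2}{2z}.
\end{equation}
Lemma~\ref{lem:bessel} and \eqref{eq:H} also give
\begin{equation}\label{eq:Hbounds}
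0<zH(z,\rho)-(1-\rho)z-(d-1)\bigl(J-\tfrac12\bigr)<\frac{a^2}{2z}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\emph{Small and large samples.} The function $B$ is an odd power series with positive coefficients, so $B'/B\ge1/z$. By \eqref{eq:H}, $H>0$ for $z\le1/\rho$, that is, for $n\le\sigma^2/\eps^2$. If $\rho<1$, then \eqref{eq:Hbounds} gives $H>0$ for $z\ge(d-1)/(2(1-\rho))$, which is the range stated in (b). If $\rho\ge1$, then $J\to0$ as $z\to\infty$ by \eqref{eq:Jup}. So \eqref{eq:Hbounds} gives $H<0$ for large $z$, which proves (c).

\emph{The threshold.} Define
\[
\delta(d)=\inf\{\rho>0:H(z,\rho)<0\text{ for some }z>0\}.
\]
By Lemma~\ref{lem:H}, the set on the right is open and closed upwards. It contains $1$, so it equals $(\delta(d),\infty)$, and $\delta(d)<1$. This gives the increasing stage in (b). The function $B'/B$ is positive and continuous, tends to $\infty$ at $0$, and tends to $1$ at $\infty$. Its infimum is therefore positive, and $\delta(d)>0$ by \eqref{eq:H}. If $\rho\le\delta(d)$, then $H(z,\rho)\ge0$ for all $z$, so $\Leuc$ is nonincreasing. It is nonconstant, and it is real analytic in $n$, being the integral of a bounded function against the density of $\cN(\mu,\sigma^2I/n)$. Hence it is strictly decreasing, which proves (a).

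\emph{Asymptotics.} Fix $\kappa>0$, let $\rho=1-\kappa(\log d)/d$, and let $d\to\infty$.

Suppose first that $\kappa<1$. Choose $\tau\in(0,1)$ with $\kappa'=\kappa(1+\tau)^2/(4\tau)<1$, and take
\[
z=\frac{\tau d}{2(1-\rho)}=\frac{\tau d^2}{2\kappa\log d}.
\]
Then $a^2/(2z)=O(\log d)$ and $\beta=(1+\tau)d/2+O(\log d)$. So \eqref{eq:Jup} gives $J\le d^{\kappa'-1+o(1)}\to0$. By \eqref{eq:Hbounds}, $zH\le(\tau-1+o(1))d/2<0$. Hence $\delta(d)<\rho$ for large $d$.

Now let $\kappa>1$, and suppose that $H(z,\rho)<0$ for some $z$. By \eqref{eq:Hbounds}, $J<\frac12$ and $z<(d-1)/(2(1-\rho))$, which is at most $d^2$ for large $d$. Put $D=(d-5)/2>0$, $b=D+(1-\rho)z$ and $\gamma=D+\rho z\le2d^2$. Using \eqref{eq:ratio} and $\log(1+t)\ge t-t^2/2$, we get
\[
J\ge\int_0^\infty e^{bt-\gamma t^2/2}\,dt\ge\sqrt{\frac{\pi}{2\gamma}}\exp\Bigl(\frac{b^2}{2\gamma}\Bigr).
\]
Since $b=(1-\rho)(D+z)+\rho D$, the inequality of arithmetic and geometric means gives
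\[
b^2\ge4\rho(1-\rho)D(D+z)\ge4\rho(1-\rho)D\gamma.
\]
Thus $b^2/(2\gamma)\ge(\kappa-o(1))\log d$ and $J\ge d^{\kappa-1-o(1)}$, uniformly in $z\le d^2$. For large $d$ this contradicts $J<\frac12$, so $\delta(d)\ge\rho$. Letting $\kappa$ approach $1$ from both sides proves the asymptotic formula.
\end{proof}

\end{document}
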